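\documentclass{article}
\usepackage{times,amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{exmp}{Example}
\newcommand{\greedy}[1]{\mathcal G(#1)}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{On the Price of Stationarity in Approximate Value Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Value Iteration with an error $\epsilon$ per iteration in
$\gamma$-discounted Markov Decision Processes. Its last greedy policy may lose
$\frac{2\gamma}{(1-\gamma)^2}\epsilon$, and Scherrer and Lesner reduced this to
$\frac{2\gamma}{1-\gamma}\epsilon$ by returning a non-stationary policy. We show
that a \emph{stationary deterministic} policy, computed from the same iterates,
satisfies their bound, including its non-asymptotic form. We also show that this
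is the exact minimax loss over all deterministic algorithms that call an
approximate Bellman operator equally often. When the errors are controlled only
in a weighted $L_p$ norm, $1<p<\infty$, our construction lowers the usual factor
$(1-\gamma)^{-2}$ to $(1-\gamma)^{-1-1/p}$, and no rule that maps the iterates to
a stationary deterministic policy has a better exponent. Stationarity thus costs
nothing in max-norm, and a factor of order $(1-\gamma)^{-1/2}$ in $L_2$ norm.
\end{abstract}

\section{Introduction}

In a $\gamma$-discounted Markov Decision Process (MDP) with Bellman optimality
operator $T$ and optimal value $v_*$, Approximate Value Iteration (AVI) starts
from a function $v_0$ and computes
\begin{equation}\label{avi}
v_i = Tv_{i-1}+\epsilon_i, \qquad i=1,2,\dots
\end{equation}
Until Section~\ref{sec:lp} we suppose that $\norm{\epsilon_i}_\infty\le\epsilon$
for all $i$. We write $D$ for a bound on $\norm{v_*-v_0}_\infty$, and $\pi_i$ for
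a policy that is greedy for $v_{i-1}$. The asymptotic loss of $\pi_k$ is at most
$\frac{2\gamma}{(1-\gamma)^2}\epsilon$~\cite{ndp}. Scherrer and
Lesner~\cite{sl12} showed that this value can be reached, and that the periodic
policy $\pi_{k,m}$, which cycles through $\pi_k,\pi_{k-1},\dots,\pi_{k-m+1}$,
does much better.

\begin{thm}[{\cite[Theorem 2]{sl12}}]\label{thm:sl}
For $1\le m\le k$,
\[
\norm{v_*-v_{\pi_{k,m}}}_\infty\le B_{k,m}:=\frac{2}{1-\gamma^m}
\left(\frac{\gamma-\gamma^k}{1-\gamma}\epsilon+\gamma^kD\right).
\]
\end{thm}

For $m=k\to\infty$ the bound tends to $\frac{2\gamma}{1-\gamma}\epsilon$, which
is linear in the horizon $\frac1{1-\gamma}$. Lesner and Scherrer~\cite{ls15}
proved that its error term is tight for the policy $\pi_{k,m}$, and extended it
to $L_2$ errors. Stationary policies with a linear dependence have since been
obtained from \emph{other algorithms}. KL-regularized Value
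Iteration~\cite{vieillard} (see also~\cite{kozuno}) returns a stochastic policy
whose action values are within $\frac{2}{1-\gamma}\epsilon+O(1/k)$ of optimal.
Confident Approximate Policy Iteration~\cite{capi} returns a deterministic policy
with asymptotic loss $\frac{4}{1-\gamma}\epsilon$, given action values of
policies up to a known error $\epsilon$. Bellman residual minimization~\cite{xj}
replaces the iteration by a minimax problem. For AVI itself, the choice has
remained, to our knowledge, between a stationary policy with a quadratic
dependence and a non-stationary one with a linear dependence. Xi and
Xie~\cite{xixie} recently showed that these two outputs are separated even when
the errors come from sampling alone.

We study a third output: the policy that is greedy for the \emph{upper envelope}
$\max_i(v_i-c_i)$ of the iterates, for suitable constants $c_i$. After fixing
notation in Section~\ref{sec:background}, we prove in Section~\ref{sec:tight}
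that for $D\ge\frac{\epsilon}{1-\gamma}$ no deterministic algorithm making $k-1$
approximate calls to $T$ can guarantee less than $B_{k,k}$, whatever kind of
policy it returns. In Section~\ref{sec:avi} we show that the envelope policy,
which is stationary and deterministic, achieves $B_{k,m}$ for all $k$ and $m$. A
variant reaches $\frac{2\gamma}{1-\gamma}\epsilon$ at rate $\gamma^k$ without
knowing $\epsilon$. In Section~\ref{sec:lp} we turn to $L_p$ errors and prove,
by matching upper and lower bounds, that the best exponent of the horizon for a
stationary deterministic output of AVI is $1+1/p$.

\section{Background}\label{sec:background}

We use the setting of~\cite{sl12}. The MDP has a state space $\mathcal S$, a
finite action space $\mathcal A$, a kernel $P$, a reward $r$ bounded by
$R_{\max}$, and a discount factor $\gamma\in(0,1)$. We put
$V_{\max}=R_{\max}/(1-\gamma)$. Functions are bounded and measurable, and
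inequalities and maxima between them are pointwise. For a distribution $\nu$ we
write $\nu f=\int f\,d\nu$ and $\norm{f}_{p,\nu}=(\nu|f|^p)^{1/p}$.

A \emph{stationary policy} is always a deterministic map
$\pi:\mathcal S\to\mathcal A$. It has a reward $r_\pi$, a kernel $P_\pi$, and an
operator $T_\pi v=r_\pi+\gamma P_\pi v$ whose fixed point is its value $v_\pi$.
We have $Tv=\max_\pi T_\pi v$, and $\greedy v=\{\pi:T_\pi v=Tv\}$ is the set of
greedy policies. We fix an optimal policy $\pi_*\in\greedy{v_*}$.

The operator $T$ is monotone, and $T(v+c)=Tv+\gamma c$ for constants $c$. Since
$v_\pi-v=(I-\gamma P_\pi)^{-1}(T_\pi v-v)$, every $v$ and $\pi$ satisfy
\begin{equation}\label{eq:res}
v_\pi-T_\pi v=\sum_{n\ge1}(\gamma P_\pi)^n(T_\pi v-v).
\end{equation}
Finally, let $E_0=D$ and $E_i=\gamma E_{i-1}+\epsilon$, that is,
$E_i=\gamma^iD+\frac{1-\gamma^i}{1-\gamma}\epsilon$. Because $T$ is a
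$\gamma$-contraction, and by the definition of $B_{k,m}$,
\begin{equation}\label{eq:E}
\norm{v_*-v_i}_\infty\le E_i,
\qquad (1-\gamma^m)B_{k,m}=2\gamma E_{k-1}.
\end{equation}

\section{Tightness of Theorem~\ref{thm:sl} over all algorithms}\label{sec:tight}

The examples of~\cite{sl12,ls15} concern particular algorithms, and leave open
whether another use of the Bellman operator could do better. To settle this, call
\emph{$k$-step algorithm} any deterministic procedure of the following kind. It
is given $\mathcal S$, $\mathcal A$, $\gamma$, $\epsilon$ and a bound
$D\ge\norm{v_*}_\infty$. It makes $k-1$ adaptive calls, in each of which it
submits an arbitrary function $u$ and receives a function within $\epsilon$ of
$Tu$ in max-norm. It may also obtain $\greedy u$ exactly, for as many functions
$u$ as it wishes. It then returns a policy, which may be randomized and depend on
the whole history. AVI with $v_0=0$ and output $\pi_{k,k}$ is a $k$-step
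algorithm.

\begin{thm}\label{thm:minimax}
Let $k\ge2$, $n\ge2$ and $D\ge\frac{\epsilon}{1-\gamma}$. For every $k$-step
algorithm there are a finite MDP with $n$ actions and $\norm{v_*}_\infty\le D$,
and valid answers to the calls, for which the returned policy $\pi$ satisfies
\[
\norm{v_*-v_\pi}_\infty\ge\left(1-\frac1{n(1-\gamma^k)}\right)B_{k,k}.
\]
\end{thm}

As $n$ is arbitrary, no guarantee below $B_{k,k}$ holds for all finite MDPs. The
condition on $D$ says that the initial accuracy is no better than the accuracy
AVI guarantees in the limit. The case $\epsilon=0$ is included.

The proof uses the following family, in which information travels backwards by
one layer per call.

\begin{exmp}\label{ex:layers}
The states form disjoint layers $L_0,\dots,L_{k-1}$, with $|L_j|=2^{j+2}$ for
$j\le k-2$ and $L_{k-1}=\mathcal A=\{1,\dots,n\}$. Each state $s$ has a sign
$\sigma(s)=\pm1$, and exactly one state $a_*$ of $L_{k-1}$ is positive. For
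$j\le k-2$, $\alpha_j^+$ and $\alpha_j^-$ are distributions on the positive and
on the negative states of $L_j$, respectively.
\begin{itemize}
\item In $s\in L_j$ with $j\ge1$, every action gives the reward
$\sigma(s)\epsilon$, and the next state has law $\alpha_{j-1}^{\sigma(s)}$.
\item In $s\in L_0$, action $a$ gives the reward $\sigma(s)D-\gamma E_{k-1}$ and
leads to the state $a\in L_{k-1}$.
\end{itemize}
The function equal to $\sigma(s)E_j$ for $s\in L_j$ is a fixed point of $T$, so
it is $v_*$. Since $D\ge\frac\epsilon{1-\gamma}$, we have $E_j\le D$ for all $j$.
In $L_0$, every action other than $a_*$ has optimal action value
$v_*(s)-2\gamma E_{k-1}$. A policy is greedy for $u$ if and only if, in $L_0$, it
selects maximizers of $u$ over $L_{k-1}$. So $\mathcal G$ depends neither on the
signs nor on the $\alpha_j^\pm$.
\end{exmp}

The next lemma lets us answer a call before the distributions $\alpha_j^\pm$ have
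been chosen.

\begin{lemma}\label{lem:halve}
Given a function $u$ and $2N$ distributions with disjoint supports, there are $N$
mixtures of them that have disjoint supports and give $u$ the same mean.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:halve}]
Order the distributions so that $\nu_1u\le\dots\le\nu_{2N}u$, and let $y=\nu_Nu$.
For each $l\le N$ we have $\nu_lu\le y\le\nu_{N+l}u$, so some mixture of $\nu_l$
and $\nu_{N+l}$ gives $u$ the mean $y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
We build an instance of Example~\ref{ex:layers} while the algorithm runs. Greedy
queries have the same answers in all instances. For $j\le k-2$, let
$\mathcal F_j$ initially consist of the $2^{j+2}$ Dirac masses on $L_j$. When the
$i$-th function $u_i$ is submitted, we do three things.
\begin{enumerate}
\item For each $j$ with $i-1\le j\le k-2$, we replace $\mathcal F_j$ by the
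family that Lemma~\ref{lem:halve} gives for $u_i$, and call the common mean
$y_{i,j}$.
\item The family $\mathcal F_{i-1}$ has now been halved $i$ times and has two
members. We name them $\alpha_{i-1}^+$ and $\alpha_{i-1}^-$. We set $\sigma=1$ on
the support of $\alpha_{i-1}^+$ and $\sigma=-1$ on the rest of $L_{i-1}$.
\item On $L_0,\dots,L_{i-1}$, where rewards and transitions are now fixed, we
answer $Tu_i$. On $L_j$ with $j\ge i$, we answer the constant $\gamma y_{i,j-1}$.
\end{enumerate}
Later mixtures preserve the common means. Hence, for $j\ge i$, the final
distributions satisfy $\alpha_{j-1}^\pm u_i=y_{i,j-1}$, and
$Tu_i=\sigma\epsilon+\gamma y_{i,j-1}$ on $L_j$. All answers are therefore valid,
whatever the signs on $L_{k-1}$.

It remains to choose $a_*$, knowing the returned policy $\pi$. Let $M_a$ be the
instance with $a_*=a$, and let $M_0$ be the MDP defined in the same way with all
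of $L_{k-1}$ negative. Start from a fixed $s\in L_0$, so that $L_0$ is visited at
times $0,k,2k,\dots$ Let $p_t(a)$ be the probability in $M_0$ that $\pi$ selects
$a$ during one of its first $t+1$ visits. This probability is the same in $M_a$,
because the two MDPs differ only at the state $a$, which is not entered before
$a$ is selected in $L_0$. Since $\sum_ap_t(a)\le t+1$, some $a_*$ satisfies
\[
\sum_{t\ge0}\gamma^{tk}p_t(a_*)\le\frac1n\sum_{t\ge0}(t+1)\gamma^{tk}
=\frac1{n(1-\gamma^k)^2}.
\]
The loss of any policy is the expected discounted sum of the differences between
$v_*$ and the optimal action values of the actions it takes. In $M_{a_*}$ this
gives
\[
v_*(s)-v_\pi(s)\ge2\gamma E_{k-1}\sum_{t\ge0}\gamma^{tk}\bigl(1-p_t(a_*)\bigr)
\ge\frac{2\gamma E_{k-1}}{1-\gamma^k}\left(1-\frac1{n(1-\gamma^k)}\right),
\]
and we conclude with~\eqref{eq:E}.
\end{proof}

\section{Deducing a minimax optimal stationary policy from AVI}\label{sec:avi}

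We leave the iteration~\eqref{avi} untouched and change only its output. Given an
index $0\le\ell<k$ and constants $c_\ell,\dots,c_{k-1}$, called offsets, an
\emph{envelope policy} is any
\begin{equation}\label{eq:env}
\pi\in\greedy w,\qquad\text{where}\qquad w=\max_{\ell\le i<k}(v_i-c_i).
\end{equation}
For $\ell=k-m$ it uses the same $m$ iterates as $\pi_{k,m}$, and one greedy step
instead of $m$.

\begin{thm}\label{thm:avi}
Let $1\le m\le k$, $\ell=k-m$ and $c_i=E_i+\gamma^{i-\ell}B_{k,m}$. Then the
stationary policy~\eqref{eq:env} satisfies
\[
\norm{v_*-v_\pi}_\infty\le B_{k,m}=\frac{2}{1-\gamma^m}
\left(\frac{\gamma-\gamma^k}{1-\gamma}\epsilon+\gamma^kD\right).
\]
\end{thm}

Under the assumptions of Theorem~\ref{thm:minimax}, the minimax loss of $k$-step
algorithms is thus exactly $B_{k,k}$, and it is attained with a stationary
policy.

The offsets above depend on $\epsilon$ and $D$. This knowledge can be dispensed
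with. From now on, let $c$ be a constant such that
\begin{equation}\label{eq:c}
v_0-Tv_0\le(1-\gamma)c .
\end{equation}
For instance, $c=V_{\max}$ works for $v_0=0$, and $c=0$ works for
$v_0=-V_{\max}$.

\begin{cor}\label{cor:free}
With $\ell=0$ and $c_i=\gamma^ic$, the policy~\eqref{eq:env} satisfies, for all
$k\ge1$,
\[
\norm{v_*-v_\pi}_\infty\le\frac{2\gamma-\gamma^k}{1-\gamma}\epsilon+\gamma^k(D+c).
\]
\end{cor}

This envelope is a running maximum. When functions can be tabulated, two tables
therefore suffice to reach $\frac{2\gamma}{1-\gamma}\epsilon$, whereas
Theorem~\ref{thm:sl} needs an unbounded number of policies. With a parametric
approximator one stores the iterates, as one would for $\pi_{k,m}$.

Both results, and the upper bound of the next section, follow from one lemma. Up
to a single error term, each shifted iterate lies below the image under $T$ of
its predecessor, and hence below $Tw$. So $w-Tw$ is controlled by the
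\emph{largest} error instead of the accumulated error. By~\eqref{eq:res}, this
one-sided control is all that a greedy policy needs.

\begin{lemma}\label{lem:env}
Let $w$ and $\pi$ be as in~\eqref{eq:env}, with arbitrary errors $\epsilon_i$.
Let $z$ be the pointwise maximum of $0$ and of the functions
$\epsilon_i-(c_i-\gamma c_{i-1})$, $\ell<i<k$. If $v_\ell-c_\ell\le Tw$, then
$w-Tw\le z$ and
\begin{equation}\label{eq:master}
v_*-v_\pi\le(v_*-Tv_{k-1})+\gamma c_{k-1}+\sum_{n\ge1}(\gamma P_\pi)^nz .
\end{equation}
The hypothesis holds in particular when $\ell=0$ and $c_0=c$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:env}]
By monotonicity,
\begin{equation}\label{eq:mono}
Tw\ge T(v_j-c_j)=Tv_j-\gamma c_j\qquad(\ell\le j<k).
\end{equation}
For $\ell<i<k$, we take $j=i-1$ and get
\[
v_i-c_i=Tv_{i-1}+\epsilon_i-c_i\le Tw+\epsilon_i-(c_i-\gamma c_{i-1})\le Tw+z.
\]
For $i=\ell$, the inequality $v_i-c_i\le Tw+z$ follows from the hypothesis.
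Maximizing over $i$ gives $w-Tw\le z$. Since $T_\pi w=Tw$,
Equation~\eqref{eq:res} yields $v_\pi\ge Tw-\sum_{n\ge1}(\gamma P_\pi)^nz$, and
\eqref{eq:master} follows from~\eqref{eq:mono} with $j=k-1$. Finally, if $\ell=0$
and $c_0=c$, then \eqref{eq:c} and~\eqref{eq:mono} give
$v_0-c\le Tv_0-\gamma c\le Tw$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:avi}]
Write $B=B_{k,m}$. We have $c_i-\gamma c_{i-1}=E_i-\gamma E_{i-1}=\epsilon$, so
$z=0$. By~\eqref{eq:E}, $v_*-Tv_{k-1}\le\gamma E_{k-1}$, and therefore
\begin{equation}\label{eq:B}
(v_*-Tv_{k-1})+\gamma c_{k-1}\le2\gamma E_{k-1}+\gamma^mB=B.
\end{equation}
Using \eqref{eq:E}, \eqref{eq:B} and~\eqref{eq:mono} in turn,
\[
v_\ell-c_\ell=v_\ell-E_\ell-B\le v_*-B\le Tv_{k-1}-\gamma c_{k-1}\le Tw.
\]
So Lemma~\ref{lem:env} applies, and with~\eqref{eq:B} it gives
$0\le v_*-v_\pi\le B$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
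Here $c_i=\gamma c_{i-1}$, so $z\le\epsilon$. The three terms
of~\eqref{eq:master} are at most $\gamma E_{k-1}$, $\gamma^kc$ and
$\frac{\gamma}{1-\gamma}\epsilon$.
\end{proof}

\section{Stationary policies when errors are controlled in $L_p$ norm}
\label{sec:lp}

When each iteration is a regression, the errors are small only on average. We now
fix $1<p<\infty$, let $p'=\frac p{p-1}$, and assume only that
$\norm{\epsilon_i}_{p,\mu}\le\epsilon$ for a distribution $\mu$ and some
$\epsilon>0$. The loss is averaged over an initial distribution $\rho$. We
consider two standard ways of relating $\rho$ to $\mu$~\cite{munos,cj,xj}:
\begin{align}
\rho P_{\pi^1}\cdots P_{\pi^n}&\le C\mu
&&\text{for all $n\ge0$ and all stationary $\pi^1,\dots,\pi^n$},\label{eq:step}\\
d_\pi:=(1-\gamma)\sum_{n\ge1}\gamma^{n-1}\rho P_\pi^n&\le C\mu
&&\text{for all stationary $\pi$}.\label{eq:occ}
\end{align}
The first condition implies the second. Under~\eqref{eq:step}, the classical
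asymptotic bound for $\pi_k$ is
$\frac{2\gamma}{(1-\gamma)^2}C^{1/p}\epsilon$~\cite{munos}. We prove an upper
bound under the weaker condition and a lower bound under the stronger one.

\paragraph{An envelope policy with exponent $1+1/p$}

A pointwise maximum of many errors can be much larger in $L_p$ norm than each of
them. We use the offsets to absorb part of this excess.

\begin{thm}\label{thm:lp}
Assume~\eqref{eq:occ}. Let $\eta=C^{1/p}\epsilon$ and
$\omega_i=(1-\gamma)\gamma^{k-1-i}$. Take $\ell=0$, $c_0=c$ and
$c_i=\gamma c_{i-1}+\eta\,\omega_i^{-1/p}/p'$ for $0<i<k$. Then the stationary
policy~\eqref{eq:env} satisfies
\[
\rho(v_*-v_\pi)\le\frac{2p'\gamma}{(1-\gamma)^{1+1/p}}\,C^{1/p}\epsilon
+\gamma^k(D+c).
\]
\end{thm}

For $p=2$ the first term is $4\gamma\sqrt C\epsilon/(1-\gamma)^{3/2}$. As
$p\to\infty$ it tends to $\frac{2\gamma}{1-\gamma}\epsilon$, the optimal constant
found above.

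\begin{proof}[Proof of Theorem~\ref{thm:lp}]
All sums over $i$ run from $1$ to $k-1$. By concavity,
$1-\gamma^{1/p'}\ge(1-\gamma)/p'$, so
\[
K:=\frac{\gamma\eta}{1-\gamma}\sum_i\omega_i^{1/p'}
\le\frac{\gamma\eta}{1-\gamma}\cdot\frac{(1-\gamma)^{1/p'}}{1-\gamma^{1/p'}}
\le\frac{p'\gamma\eta}{(1-\gamma)^{1+1/p}} .
\]
Put $t_i=\eta\,\omega_i^{-1/p}$. Since
$\gamma^{k-i}=\frac\gamma{1-\gamma}\omega_i$, we have $\sum_i\gamma^{k-i}t_i=K$.
We integrate the three terms of~\eqref{eq:master} against $\rho$.

For the first term, iterating $v_*-Tv_i\le\gamma P_{\pi_*}(v_*-v_i)$ gives
\[
v_*-Tv_{k-1}\le\gamma^kD+\sum_i(\gamma P_{\pi_*})^{k-i}|\epsilon_i|.
\]
Condition~\eqref{eq:occ} implies $\omega_i\,\rho P_{\pi_*}^{k-i}\le C\mu$, so
Jensen's inequality yields $\rho P_{\pi_*}^{k-i}|\epsilon_i|\le t_i$. The first
term thus contributes at most $\gamma^kD+K$.

The second term is
$\gamma c_{k-1}=\gamma^kc+\sum_i\gamma^{k-i}t_i/p'=\gamma^kc+K/p'$.

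For the third term, Young's inequality gives $x-t/p'\le x^p/(p\,t^{p-1})$ for
$x\ge0$ and $t>0$. Hence $z\le\sum_i|\epsilon_i|^p/(p\,t_i^{p-1})$.
By~\eqref{eq:occ}, $d_\pi|\epsilon_i|^p\le\eta^p$, and so
\[
\rho\sum_{n\ge1}(\gamma P_\pi)^nz=\frac\gamma{1-\gamma}\,d_\pi z
\le\frac\gamma{1-\gamma}\sum_i\frac{\eta^p}{p\,t_i^{p-1}}=\frac Kp .
\]
The total is at most $2K+\gamma^k(D+c)$.
\end{proof}

The argument also covers action-value iterates $Q_i=TQ_{i-1}+\epsilon_i$, for
which the policy $\pi(s)\in\arg\max_a w(s,a)$, $w=\max_i(Q_i-c_i)$, needs no
model. With operators acting on state-action pairs, $w-Tw\le z$ holds by the same
proof, so $Q_\pi\ge w-\sum_{n\ge0}(\gamma P_\pi)^nz$. Moreover
$w(s,\pi(s))\ge Q_{k-1}(s,\pi_*(s))-c_{k-1}$. The same three terms appear, each
with one factor $\gamma$ fewer. Theorem~\ref{thm:lp} therefore holds with its
right-hand side divided by $\gamma$, where $d_\pi$ is now the normalized
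discounted state-action occupancy from time $0$.

For example, consider Fitted Q-Iteration with $n$ samples and a finite,
Bellman-complete class $\mathcal F$. With probability $1-\delta$, one may take
$\epsilon^2=O(V_{\max}^2\log(|\mathcal F|/\delta)/n)$ for $p=2$~\cite{cj}. For
$k$ large, the envelope policy then has loss at most $\xi V_{\max}$ with
$n=O\bigl(C\log(|\mathcal F|/\delta)\,\xi^{-2}(1-\gamma)^{-3}\bigr)$ samples. The
last greedy policy needs a factor $(1-\gamma)^{-4}$ in the worst
case~\cite{xixie}.

\paragraph{Tightness of the exponent}

One might hope that a better way of combining the iterates removes the factor
$(1-\gamma)^{-1/p}$. The next result rules this out.

\begin{thm}\label{thm:lplower}
Let $1<p<\infty$ and $\frac1{1-\gamma}\ge256$. There are finite sets
$\mathcal S$ and $\mathcal A$, distributions $\rho$ and $\mu$, constants $C$ and
$\epsilon>0$, a sequence $(v_i)_{i\ge0}$, and MDPs $M_\pi$ indexed by the
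stationary policies $\pi:\mathcal S\to\mathcal A$, such that:
\begin{enumerate}
\item all the $M_\pi$ have the same rewards and the same greedy operator
$\mathcal G$;
\item in each $M_\pi$, condition~\eqref{eq:step} holds and $(v_i)$ is a run of
AVI with $\norm{\epsilon_i}_{p,\mu}\le\epsilon$;
\item in $M_\pi$, the policy $\pi$ satisfies
\[
\rho(v_*-v_\pi)\ge\frac{1-2^{1-p}}{50000}\cdot
\frac{C^{1/p}\epsilon}{(1-\gamma)^{1+1/p}} .
\]
\end{enumerate}
\end{thm}

Consider any deterministic rule that outputs a stationary policy after seeing the
whole run, the rewards, $\rho$, $\mu$, $C$, $\epsilon$ and any number of greedy
steps. It returns the same $\pi$ on all these MDPs, and so it suffers the stated
loss on $M_\pi$. In contrast, for $p=2$ and under~\eqref{eq:step}, the loss of
$\pi_{k,k}$ is asymptotically at most
$\frac{2\gamma}{1-\gamma}\sqrt C\epsilon$~\cite[Corollary~1]{ls15}.

In the construction, the agent buys a worthless ticket, which AVI overvalues at
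one iteration out of $N$. It can then repeatedly pay to double the apparent value
of the ticket, or quit. If it always doubles, it pays about $N$. If it quits, it
is sent back to buy another ticket and, being stationary, repeats the same
choices forever.

\begin{exmp}\label{ex:double}
Let $N\ge256$ be the largest power of two not exceeding $\frac1{1-\gamma}$. Put
$\theta=1-1/N$ and $\beta=\gamma\theta$. Then $\gamma\ge\theta$, so
$\beta\ge\theta^2$ and $1-\beta\le2/N$.

A \emph{label} is a pair $(h,j)$ made of a height $h\in\{1,2,4,\dots,N\}$ and a
phase $j\in\mathbb Z_N$. The labelled states are $y_j$, with label $(1,j)$;
$x_{h,j}$, with label $(h,j)$; and, for $h<N$, $f_{h,j}$, with label $(h,j)$. The
unlabelled states are a start $\iota$, a hub $o$, states $b_h$ for $h<N$, and an
absorbing sink $\bot$. The distribution $\rho$ is the Dirac mass at $\iota$, and
$\mathcal A=\mathbb Z_N$.

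From $\iota$ one moves to $o$ with probability $1/N$, and stays otherwise. Below,
$s\to s'$ means that one moves to $s'$ with probability $\theta$ and to $\bot$
otherwise. Actions matter, and rewards can be nonzero, only in the following
states.
\begin{itemize}
\item In $o$, action $j$ gives the reward $-\beta$, and $o\to y_j$.
\item In $f_{h,j}$, action $0$ (\emph{quit}) gives the reward $0$, and
$f_{h,j}\to b_h$. Any other action (\emph{double}) gives the reward $-\beta h$,
and $f_{h,j}\to x_{2h,j+1}$.
\end{itemize}
The remaining transitions are, by default, $y_j\to x_{1,j+1}$,
$x_{h,j}\to x_{h,j+1}$ and $b_h\to\bot$.

Given $\pi$, let $j_0=\pi(o)$ and $e_h=f_{h,\,j_0+2h-1}$. Let $g$ be the least
height $h<N$ such that $\pi$ quits in $e_h$, and $g=N$ if there is none. We
obtain $M_\pi$ by redirecting the following default transitions:
\[
y_{j_0}\to e_1,\qquad
x_{h,\,j_0+2h-2}\to e_h\quad\text{for }2\le h\le\min(g,N/2),\qquad
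b_g\to o\quad\text{if }g<N.
\]
Suppose that $\pi$ is at the hub at time $0$ and avoids the sink. It is in
$y_{j_0}$ at time $1$, and the phase then increases by one per step. So it is in
$e_h$ at time $2h$, for each height $h\le\min(g,N/2)$. If $g<N$, it is back at
the hub at time $2g+2$.

No deviation from this path returns to the hub. Another action in $o$ leads to
the cycle $(x_{1,j})_j$, quitting in $e_h$ with $h<g$ leads to $\bot$, and
doubling in $e_g$ leads to the cycle $(x_{2g,j})_j$. These two cycles can be left
only for $\bot$.
\end{exmp}

The random starting time prevents any policy from concentrating on a state of
large height at a prescribed time.

\begin{lemma}\label{lem:mass}
In $M_\pi$, under any policy started at $\iota$, every state $s$ of height $h$
and every time $t$ satisfy $\Pr(s_t=s)\le8/h$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:mass}]
The time $\tau$ of the first visit to $o$ has law
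$\Pr(\tau=t)=\theta^{t-1}/N$, $t\ge1$. All visits to $o$ occur at times congruent
to $\tau$ modulo $2g+2$. Since $g\le N$, we have
$1-\theta^g\ge1-e^{-g/N}\ge\frac g{2N}$, and so
\[
\Pr(s_t=o)\le\frac1{N(1-\theta^{2g+2})}\le\frac1{N(1-\theta^g)}\le\frac2g .
\]
The claim is trivial for $h=1$, and heights above $2g$ are unreachable. Let $s$
have label $(h,j)$ with $2\le h\le2g$. If $s_t=s$ and the last visit to the hub
was at time $t-u$, then action $j_0$ was taken there, and $j\equiv j_0+u-1$
modulo $N$. So $u$ lies in a fixed residue class. Whatever the actions, the sink
is avoided during these $u$ steps with probability at most $\theta^u$. Hence
\[
\Pr(s_t=s)\le\frac2g\cdot\frac1{1-\theta^N}\le\frac4g\le\frac8h.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lplower}]
We use Example~\ref{ex:double}. The MDPs differ only in transitions from states
where all actions are equivalent, which proves the first claim.

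Let $\bar\mu(s)=8/h$ for states of height $h$, and $\bar\mu(s)=1$ for unlabelled
states. Put $C=\sum_s\bar\mu(s)$ and $\mu=\bar\mu/C$. These do not depend on
$\pi$, and Lemma~\ref{lem:mass} gives~\eqref{eq:step}. Define
\[
v_i(s)=\begin{cases}
h&\text{if $s$ has label $(h,j)$ and $i+j\equiv0\pmod N$,}\\
0&\text{otherwise.}
\end{cases}
\]
We claim that $Tv_{i-1}=\beta v_i$ in every $M_\pi$. From a state $x_{h,j}$ or
$y_j$, the arrow, redirected or not, keeps the height and adds one to the phase,
which gives the claim there. In $\iota$, $b_h$ and $\bot$ both sides vanish. In
the remaining states,
\begin{align*}
Tv_{i-1}(o)&=\max_j\bigl(-\beta+\beta v_{i-1}(y_j)\bigr)=0,\\
Tv_{i-1}(f_{h,j})&=\max\bigl(0,\,-\beta h+2\beta h\,\mathbf 1_{i+j\equiv0}\bigr)
=\beta v_i(f_{h,j}).
\end{align*}
So $(v_i)$ is a run of AVI with $\epsilon_i=(1-\beta)v_i\le\frac2Nv_i$. Let
$\epsilon=\norm{\epsilon_i}_{p,\mu}$, which is positive and independent of $i$
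and $\pi$. This proves the second claim. At most three states share a label, so
\[
C\epsilon^p\le\sum_h3\cdot\frac8h\left(\frac{2h}N\right)^p
\le\frac{24\cdot2^p}{N(1-2^{1-p})},
\]
and therefore
\begin{equation}\label{eq:eta}
C^{1/p}\epsilon\le\frac{48}{1-2^{1-p}}\,N^{-1/p}.
\end{equation}

We turn to the loss. Along its path from the hub, $\pi$ pays $\beta$ at time $0$,
and $\beta h$ at time $2h$ for each height $h<g$. These payments sum to $\beta g$
and are all made by time $N$. Accounting for the sink, a payment at time $u$ has
weight $\beta^u$. Since $\theta^{N-1}\ge e^{-1}$, one round costs at least
\[
g\beta^{N+1}\ge g\theta^{2N+2}\ge g\,e^{-2}\theta^4\ge g/8 .
\]
If $g=N$, this gives $-v_\pi(o)\ge N/8$. If $g<N$, the round repeats every $2g+2$
steps, and $1-\beta^{2g+2}\le(2g+2)\frac2N\le\frac{8g}N$. In both cases
$-v_\pi(o)\ge N/64$. On the other hand, any action $j\ne j_0$ shows that
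$v_*(o)\ge-1$. Both $v=v_*$ and $v=v_\pi$ satisfy
$v(\iota)=\frac{\gamma}{N(1-\beta)}v(o)$, and this factor is at least
$\gamma/2\ge1/3$. As $N\ge256$,
\[
\rho(v_*-v_\pi)\ge\frac13\left(\frac N{64}-1\right)\ge\frac N{256}.
\]
Finally, $N\ge\frac1{2(1-\gamma)}$ gives
$N\ge\frac14(1-\gamma)^{-1-1/p}N^{-1/p}$. The third claim follows
from~\eqref{eq:eta}, since $256\cdot4\cdot48\le50000$.
\end{proof}

The nonzero initialization plays no role. Replacing $r(s,a)$ by the shaped
reward~\cite{ng} $r(s,a)+\gamma P(\cdot|s,a)v_0-v_0(s)$, which is again the same
in all the $M_\pi$, turns $(v_i-v_0)$ into a run that starts at $0$, with the
same errors and losses. Rescaling gives any desired $\epsilon>0$.

\section{Discussion, conclusion and open questions}

We have shown that the guarantee of~\cite{sl12} for AVI does not require a
non-stationary policy. The envelope of the same iterates yields a stationary
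policy with the same bound, and this bound is exactly minimax. Non-stationarity
does help when errors are controlled in $L_2$ norm, but by a factor of order
$(1-\gamma)^{-1/2}$, not the factor $(1-\gamma)^{-1}$ suggested by a comparison
with the last greedy policy.

Several ingredients have earlier sources. Taking an extremum of shifted iterates
to build a sub- or super-eigenvector of a monotone map is a device of nonlinear
Perron--Frobenius theory~\cite{gg}. Acting greedily on a maximum of policy values
is the principle of parallel rollout~\cite{chang} and of generalized policy
improvement~\cite{barreto}. Closest to Section~\ref{sec:avi} is the monotone
Value Iteration of Sidford, Wang, Wu and Ye~\cite{sidford}, which certifies a
stationary policy through $v\le T_\pi v$ and so avoids a horizon factor. It
maintains this inequality by lowering each estimate and feeding a maximum back
into the iteration. A related certificate is built alongside optimistic Value
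Iteration in~\cite{modelfree}. Lemma~\ref{lem:env} obtains such a certificate
after the fact from an arbitrary run of AVI, in a form that also handles $L_p$
errors. The proof of Theorem~\ref{thm:minimax} is a resisting-oracle argument in
the sense of~\cite{ny}. Earlier lower bounds for methods based on the Bellman
operator~\cite{goyal,leeryu} concern the value error or the Bellman residual with
exact calls, and~\cite{capi} gives a lower bound linear in the horizon for
planning with linear features.

Our results have limits. They concern AVI, and we do not improve the Policy
Iteration theorems of~\cite{sl12}. In particular, we do not know whether the
constant $4$ of~\cite{capi} can be lowered to $2$. Theorem~\ref{thm:lplower}
concerns rules that process a run of AVI, and does not apply to methods that
change the iteration or the objective, which can have a linear dependence in
$L_p$ norm~\cite{vieillard,xj}. Its proof uses the determinism of the rule and of
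the policy, and a coefficient $C$ of order $\frac1{1-\gamma}$. It thus determines
the best exponent in bounds proportional to $C^{1/p}\epsilon$. Whether stochastic
stationary policies, or a coefficient $C$ bounded independently of $\gamma$,
allow a smaller exponent remains open.

\end{document}
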